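\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\relu}{\textsc{ReLU}}
\newcommand{\num}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp approximation rates for ReLU networks\\ of minimum width on compact domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deep $\relu$ networks are known to be dense in $L^p([0,1]^{d_x},\R^{d_y})$ precisely when their width is at least $w_0=\max\{d_x,d_y,2\}$. This fact says nothing about the depth that such narrow networks need. We determine, up to constant factors, the $L^p$ error of depth-$L$ $\relu$ networks on the H\"older ball of smoothness $s$, for every fixed width $w\ge w_0$ and all $d_x,d_y$, $s>0$ and $p<\infty$. At width $w_0$ the error is $\Theta(L^{-\min\{2s/d_x,1\}})$, except that it is $\Theta(L^{-\min\{2s,4\}})$ when $d_x=d_y=1$. At every larger width it is $\Theta(L^{-2s/d_x})$. Thus the minimum width costs nothing up to a critical smoothness, the rate saturates there, and one more neuron removes the saturation. We also show that the $\relu$-like activation functions do not saturate: Leaky-$\relu$, ELU, GELU, Softplus and others attain $O(L^{-2s/d_x})$ at width $w_0$ for every $s$.
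\end{abstract}

\section{Introduction}\label{sec:intro}
Approximation theory for neural networks asks which architectures can approximate all functions in a given space, and how large they must be for a given accuracy. For shallow networks, one hidden layer with any continuous non-polynomial activation function suffices \citep{cybenko89,leshno93}. For deep networks, the corresponding question is how narrow the layers may be \citep{lu17,hanin17}.

\citet{kim24} answered this question for $L^p$ approximation on a cube. With $d_x$ inputs and $d_y$ outputs, $\relu$ networks are dense if and only if their width is at least
\[
w_0\triangleq\max\{d_x,d_y,2\}.
\]
They also showed that width $w_0$ suffices for eight $\relu$-like activation functions.

Density does not tell us whether networks of width $w_0$ are efficient. If the width is a sufficiently large constant, depth $L$ gives error $L^{-2s/d_x}$ on functions of smoothness $s$, and no fixed width does better \citep{yarotsky18,siegel23}. The known constructions with this rate all use more than $w_0$ neurons per layer. In this work we find the exact rate at width $w_0$, and at every larger fixed width.

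\begin{table}[t]
\centering\small
\caption{$L^p$ error at depth $L$ on $[0,1]^{d_x}$, for $p\in[1,\infty)$. Here $\F^s$ is the H\"older ball of any smoothness $s>0$, and $\omega$ is the modulus of continuity of the target.}
\label{table:summary}
\smallskip
\begin{tabular}{|c|c c c|c|}
\hline
\textbf{Reference}&\textbf{Width}&\textbf{Activation}&\textbf{Targets}&\textbf{Error}\\
\hline\hline
\citet{kim24}&$w_0$&$\relu$, $\relu$-like&$L^p$&no rate\\
\citet{shin25}&$w_0$&squashable&$L^p$&no rate\\
\hline
\citet{siegel23}&$25d_x+31$&$\relu$&Sobolev, $d_y=1$&$\Theta(L^{-2s/d_x})$\\
\citet{liu24}&$d_x+1$&$\relu$&continuous, $d_y=1$&$O(\omega(L^{-2/d_x}))$\\
\citet{hernandez26}&$\max\{d_x,d_y\}+1$&$\relu$&$W^{1,p}$&$O(L^{-1/d_x})$\\
\hline\hline
Theorem~\ref{thm:relu}&$w_0$&$\relu$&$\F^s$, $d_x+d_y\ge3$&$\Theta(L^{-\min\{2s/d_x,1\}})$\\
Theorem~\ref{thm:relu}&$w_0$&$\relu$&$\F^s$, $d_x=d_y=1$&$\Theta(L^{-\min\{2s,4\}})$\\
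Theorem~\ref{thm:relu}&$>w_0$&$\relu$&$\F^s$&$\Theta(L^{-2s/d_x})$\\
Theorem~\ref{thm:like}&$w_0$&$\relu$-like&$\F^s$&$O(L^{-2s/d_x})$\\
\hline
\end{tabular}
\end{table}

\subsection{Related works}
Table~\ref{table:summary} lists the closest results.

\textbf{Minimum width.} \citet{park21} introduced the encoder--memorizer--decoder scheme and used it to show that the minimum width of $\relu$ networks for $L^p(\R^{d_x},\R^{d_y})$ is $\max\{d_x+1,d_y\}$. On a compact domain, the value $w_0$ was found by \citet{cai23} for Leaky-$\relu$ and by \citet{kim24} for $\relu$. \citet{shin25} extended the upper bound to squashable activation functions, which include all non-affine analytic functions. These theorems assert density and give no rate.

\textbf{Rates at fixed width.} Using the bit extraction technique of \citet{bartlett98}, \citet{yarotsky18} obtained the rate $L^{-2s/d_x}$ for $s\le1$ at width $2d_x+10$. \citet{yarotsky20} extended it to all $s$ up to logarithmic factors. \citet{siegel23} obtained the exact order for Sobolev and Besov classes at width $25d_x+31$, and \citet{nagler26} recently obtained the optimal joint dependence on width and depth for H\"older classes.

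Two works come closer to the minimum width. \citet{liu24} reach the optimal rate for scalar continuous functions at width $d_x+1$, which covers $s\le1$. \citet{hernandez26} obtain $L^{-1/d_x}$ for $W^{1,p}$ at width $\max\{d_x,d_y\}+1$, with explicit bounds on the weights. They point out that the proof of \citet{kim24} does not bound the depth, and ask whether depth and weight bounds are possible at width $d_x$. We settle the depth part of this question for H\"older targets. We do not bound the weights.

\subsection{Summary of results}
\begin{itemize}
\item Theorem~\ref{thm:relu} gives the exact order of the error of $\relu$ networks at every fixed width $w\ge w_0$. There are no logarithmic gaps and no restrictions on the dimensions or the smoothness.
\item Corollary~\ref{cor:width} identifies the minimum width for approximation \emph{at the optimal rate}. It is $w_0$ up to a critical smoothness and $w_0+1$ beyond it.
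\item Theorem~\ref{thm:like} shows that all eight $\relu$-like functions of \citet{kim24} attain $O(L^{-2s/d_x})$ at width $w_0$ for every $s$. Among the nine activation functions studied there, only $\relu$ saturates.
\item Theorem~\ref{thm:lower} shows that saturation already occurs for a single $C^\infty$ target. When $d_x\ge d_y$, a quadratic polynomial serves as this target.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves saturation. Section~\ref{sec:conclusion} lists open questions. The remaining technical proofs are in the appendices.

\section{Problem setup and notation}\label{sec:setup}
A \emph{$\sigma$ network} of \emph{depth} $L$ is a map
\[
f=t_{L+1}\circ\phi\circ t_L\circ\cdots\circ\phi\circ t_1,
\]
where the $t_\ell$ are affine maps with arbitrary real coefficients and $\phi$ applies $\sigma$ to each coordinate. Its \emph{width} is the largest dimension of its $L$ hidden layers. Depths add under composition, because adjacent affine maps merge. We write $\mathcal N_\sigma(w,L)$ for the $\sigma$ networks from $\R^{d_x}$ to $\R^{d_y}$ of width at most $w$ and depth at most $L$.

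For $s>0$, let $r=\lceil s\rceil-1$. The H\"older ball $\F^s$ consists of the $C^r$ maps $[0,1]^{d_x}\to\R^{d_y}$ whose coordinates satisfy two conditions: all partial derivatives of order $0,\dots,r$ are bounded by $1$, and those of order $r$ are $(s-r)$-H\"older with constant $1$. For $p\in[1,\infty)$ we study
\[
E_\sigma(w,L)\triangleq\sup_{f^*\in\F^s}\ \inf_{f\in\mathcal N_\sigma(w,L)}\|f-f^*\|_p,
\]
where $\|\cdot\|_p$ is the norm of $L^p([0,1]^{d_x},\R^{d_y})$. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d_x,d_y,s,p,w$ and $\sigma$.

In proofs we abbreviate $n=d_x$, $m=d_y$ and $x_+=\relu(x)=\max\{x,0\}$. Piecewise linear functions are continuous and have finitely many breakpoints. For a binary string $z=z_1\cdots z_\ell$, we write $\num z=\sum_iz_i2^{\ell-i}$. We often use the fact that, on a compact set, a $\relu$ neuron with a large bias carries a value through a layer unchanged. The same is true for Leaky-$\relu$.

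\section{Main results}\label{sec:main}
\textbf{Exact rates for $\relu$ networks.} Our main theorem is the following.

\begin{theorem}\label{thm:relu}
For all $d_x,d_y\in\mathbb N$, $s>0$, $p\in[1,\infty)$ and $w\ge w_0$, we have $E_{\relu}(w,L)=\Theta(L^{-\gamma})$, where
\[
\gamma=\begin{cases}
\min\{2s/d_x,\,1\}&\text{if }w=w_0\text{ and }d_x+d_y\ge3,\\
\min\{2s,\,4\}&\text{if }w=w_0\text{ and }d_x=d_y=1,\\
2s/d_x&\text{if }w>w_0.
\end{cases}
\]
\end{theorem}

Scalar multiples of elements of $\F^s$ are dense in $L^p$, so Theorem~\ref{thm:relu} implies the density at width $w_0$ proved by \citet{kim24}. Conversely, their lower bound shows that $E_{\relu}(w,L)$ does not tend to zero when $w<w_0$. This gives a quantitative counterpart of their formula.

\begin{corollary}\label{cor:width}
Let $s_0=2$ if $d_x=d_y=1$, and $s_0=d_x/2$ otherwise. The least width $w$ for which $E_{\relu}(w,L)=O(L^{-2s/d_x})$ is $\max\{d_x,d_y,2\}+\mathbf 1_{s>s_0}$.
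\end{corollary}

Theorem~\ref{thm:relu} also gives a rate for any continuous $f^*$ with modulus of continuity $\omega$. For $t>0$, the function $g_i(x)=\min_y\{f_i^*(y)+\omega(t)\|x-y\|_2/t\}$ is $\omega(t)/t$-Lipschitz and lies within $\omega(t)$ of $f_i^*$. Apply the case $s=1$ to $g-g(0)$ with $t=L^{-2/d_x}$. For $d_x\ge2$ this gives error $O(\omega(L^{-2/d_x}))$ at width $w_0$. For scalar targets, this is the rate of \citet{liu24} with one neuron fewer.

\medskip
\textbf{No saturation for $\relu$-like activation functions.} Consider the following conditions on a continuous function $\sigma:\R\to\R$.
\begin{itemize}
\item[(C1)] At some point, $\sigma$ has two different one-sided derivatives whose product is positive.
\item[(C2)] At some point $z$, we have $\sigma(z+x)=\sigma(z)+ax+b_\pm x^2+o(x^2)$ as $x\to0^\pm$, with $a\ne0$ and $b_+\ne b_-$.
\item[(C3)] For $R(x)=\sigma(x)-x$, there are $\kappa_T>0$ such that, as $T\to\infty$, we have $0\ne\kappa_TR(T)\to0$ and $R(T+x/\kappa_T)/R(T)\to e^{-x}$ locally uniformly in $x$.
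\end{itemize}
Leaky-$\relu$, ELU, CELU, SELU, Softplus, GELU, SiLU and Mish each satisfy one of them (Appendix~\ref{app:activation}).

\begin{theorem}\label{thm:like}
If $\sigma$ satisfies one of (C1)--(C3), then $E_\sigma(w_0,L)=O(L^{-2s/d_x})$ for all $d_x,d_y\in\mathbb N$, $s>0$ and $p\in[1,\infty)$. For Leaky-$\relu$, $E_\sigma(w,L)=\Theta(L^{-2s/d_x})$ for every $w\ge w_0$.
\end{theorem}

With these activation functions, the bare width $w_0$ therefore matches the rate of $\relu$ networks of any fixed width. We claim a matching lower bound only for Leaky-$\relu$.

\medskip
\textbf{Saturation on fixed smooth targets.} Let $g^*(x)=\sum_{i=1}^{d_x}(2x_i-1)^2$.

\begin{theorem}\label{thm:lower}
The following bounds hold for all $L\ge1$ and all $f\in\mathcal N_{\relu}(w_0,L)$.
\begin{itemize}
\item[(a)] If $d_x\ge\max\{d_y,2\}$, the first output $f_1$ satisfies $\|f_1-g^*\|_1\ge cL^{-1}$.
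\item[(b)] If $d_y>d_x$, then $\|f-f^*\|_1\ge cL^{-1}$ for a $C^\infty$ map $f^*$ that depends only on $d_x,d_y$.
\item[(c)] If $d_x=d_y=1$, then $\|f-g^*\|_1\ge cL^{-4}$.
\end{itemize}
\end{theorem}

In contrast, the error on these targets decays faster than every power of $L$ if we add one neuron, or if we use any activation function from Theorem~\ref{thm:like}.

A fixed multiple of each target lies in $\F^s$, and the $L^p$ norm dominates a constant multiple of the $L^1$ norm. So the lower bounds in Theorems~\ref{thm:relu} and~\ref{thm:like} follow from Theorem~\ref{thm:lower} and the bound $E_\sigma(w,L)\ge cL^{-2s/d_x}$. The latter is essentially due to \citet{siegel23}, and we include a proof in Appendix~\ref{app:vc}.

\section{Tight upper bounds on approximation error}\label{sec:upper}
All upper bounds follow from one lemma.

\begin{lemma}\label{lem:upper}
Let $K\in\mathbb N$ and $f^*\in\F^s$. In each case below, there is a $\sigma$ network $f$ of depth $O(2^{nK/2})$ with $\|f-f^*\|_p=O(2^{-sK})$:
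\begin{itemize}
\item[(i)] $\sigma=\relu$, the width is $w_0$, and $s\le n/2$;
\item[(ii)] $\sigma=\relu$, the width is $2$, $n=m=1$, and $s\le2$;
\item[(iii)] $s$ is arbitrary, and either $\sigma=\relu$ with width $w_0+1$, or $\sigma$ satisfies one of (C1)--(C3) with width $w_0$.
\end{itemize}
\end{lemma}

Indeed, the largest $K$ whose depth bound is at most $L$ gives error $O(L^{-2s/n})$. If there is no such $K$, then $L=O(1)$ and we use $f=0$. For $\relu$ at width $w_0$ and $s>s_0$, we use the inclusion $\F^s\subset C\F^{s_0}$.

\subsection{Coding scheme and its implementation (proof of Lemma~\ref{lem:upper})}\label{sec:coding}
Following \citet{park21}, we compose an encoder, a memorizer and a decoder. Put $\nu=\lceil sK\rceil$ and $b=\max\{K,\nu\}$.

The \emph{encoder} maps $x\in[0,1)^n$ to $\num u$. Here $u=u_1\cdots u_n$, and $u_i$ consists of the first $b$ binary digits of $x_i$. Write $x_u=2^{-b}(\num{u_1},\dots,\num{u_n})$. Since $f^*$ is H\"older of order $\min\{s,1\}$, we have $f^*(x)-f^*(x_u)=O(2^{-sK})$.

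The \emph{memorizer} must work on a single real number. A \emph{chain} is a composition of piecewise linear functions $\R\to\R$. Its \emph{size} is the sum of the numbers of linear pieces of its factors. A chain $g$ \emph{computes} a map $F:\{0,1\}^\ell\to\{0,1\}^{\ell'}$ if there is $\lambda\ge1$ such that
\begin{equation}\label{eq:compute}
g(\num z+t)=\num{F(z)}+\lambda t\qquad\text{for all }z\in\{0,1\}^\ell\text{ and }|t|\le1/(4\lambda).
\end{equation}
This property is preserved under composition, with the values of $\lambda$ multiplying. The extra variable $t$ is needed only in case (ii).

\begin{lemma}\label{lem:memorizer}
Fix $k\in\mathbb N$ and $s_1,\dots,s_k>0$, on which the constants may also depend. Let $K\le b=O(K)$, let $f_i\in\F^{s_i}$ be scalar-valued, and put $\nu_i=\lceil s_iK\rceil$. Some chain of size $O(2^{nK/2})$ computes a map $u\mapsto v_1\cdots v_k$ on $\{0,1\}^{nb}$, where $v_i$ has $\nu_i+1$ bits and
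\[
\big|2^{-\nu_i}\num{v_i}-1-f_i(x_u)\big|=O(2^{-s_iK}).
\]
\end{lemma}

We prove this in Section~\ref{sec:memorizer}, and apply it here to the $m$ coordinates of $f^*$. The \emph{decoder} maps $\num{v_1\cdots v_m}$ to $(2^{-\nu}\num{v_i}-1)_{i\le m}$. The composition of the three maps has error $O(2^{-sK})$ at every point of $[0,1)^n$. It remains to implement it.

\medskip
\textbf{Floors.} For $M\in\mathbb N$ and $\delta\in(0,1)$, define the staircase $q_{M,\delta}$ as follows. It equals $j$ on $[j,j+1-\delta]$ for $j=0,\dots,M-1$, is linear between these intervals, and is constant to their left and to their right. It has fewer than $2M$ breakpoints.

Consider a formula on $[0,1)^n$ built from finitely many continuous maps and floors, where the argument of each floor lies in a known interval $[0,M)$. Replace each floor by the corresponding $q_{M,\delta}$. By induction along the formula, its value at each fixed input is unchanged for all small $\delta$. Also, all intermediate values are bounded uniformly in the input and in $\delta$. By dominated convergence, the new formula tends to the old one in $L^p$ as $\delta\to0$. None of our widths or depths depends on $\delta$, so we may use floors freely, implementing them by $q_{M,\delta}$.

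\medskip
\textbf{Case (i).} We use three operations. The first two are variants of constructions of \citet{hanin17} and \citet{park21}.

\begin{lemma}\label{lem:ops}
On compact sets, $\relu$ networks of width $2$ implement:
\begin{itemize}
\item[(a)] $(x,y)\mapsto y+g(x)$ in depth $k+1$, for any piecewise linear $g$ with $k$ breakpoints;
\item[(b)] $x\mapsto(x,q_{M,\delta}(x))$ in depth $O(M)$;
\item[(c)] $z\mapsto\lfloor z\rfloor+\theta(z-\lfloor z\rfloor)$ on $[0,M^2)$ in depth $O(M)$, for any $\theta\in\R$, with floors implemented as above.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:ops}. By (a) with $y=0$, the memorizer has width $2$ and depth $O(2^{nK/2})$.

For the encoder, first let $n\ge2$ and put $M=2^b$. Since $\max\{1,s\}\le n/2$, we have $M=O(2^{nK/2})$. Use (a) to replace $(x_1,x_2)$ by $M\lfloor Mx_1\rfloor+Mx_2\in[0,M^2)$. Then use (c) with $\theta=0$ to obtain $z=M\lfloor Mx_1\rfloor+\lfloor Mx_2\rfloor$. For $i=3,\dots,n$, use (a) to replace $(z,x_i)$ by $Mz+\lfloor Mx_i\rfloor$. Each operation uses two neurons while at most $n-2$ inputs are carried along. So the width is $n$ and the depth is $O(M)$.

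If $n=1$, then $b=K$. Applying (c) to $2^Kx$, with $\theta=0$ and $M=2^{\lceil K/2\rceil}$, gives the encoder in depth $O(2^{K/2})$.

For the decoder, put $M=2^{\nu+1}$, which is $O(2^{nK/2})$ because $s\le n/2$. Applying (b) to $\num{v_1\cdots v_m}/M^{m-1}$, followed by an affine map, gives the pair $(\num{v_1},\num{v_2\cdots v_m})$. Repeat this on the last entry. After $m-1$ rounds all outputs are separated. Round $i$ uses $i+1\le m$ neurons and depth $O(M)$. This proves case (i).

\medskip
\textbf{Case (ii).} For $s\le1$ we have $b=K$, and the decoder is affine because $m=1$. So the construction above still has depth $O(2^{K/2})$. For $1<s\le2$, the network must also retain the position of $x$ inside its cell. Appendix~\ref{app:scalar} does this through the variable $t$ in \eqref{eq:compute}.

\medskip
\textbf{Case (iii).} Operation (a) discards $x$. The activation functions in case (iii) can keep it.

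\begin{lemma}\label{lem:shear}
Let $w\ge2$, and let $g$ be piecewise linear with $k$ breakpoints. The \emph{shear}
\[
(x_1,x_2,x_3,\dots,x_w)\mapsto(x_1,x_2+g(x_1),x_3,\dots,x_w)
\]
is a locally uniform limit of $\sigma$ networks of depth $O(k)$. The width is $w$ if $\sigma$ satisfies one of (C1)--(C3), and $w+1$ if $\sigma=\relu$.
\end{lemma}

The proof is in Appendix~\ref{app:shear}. Locally uniform limits of continuous maps are compatible with composition. It therefore suffices to build our three maps from shears and affine maps on at most $w_0$ coordinates, with $O(2^{nK/2})$ breakpoints in total.

Each factor $g$ of the memorizer is implemented by $x\mapsto(x,0)\mapsto(x,g(x))\mapsto g(x)$. For the encoder and decoder, we use the baker's map on $[0,1)^2$:
\[
(x,y)\mapsto\Big(2x-d,\ \frac{y+d}2\Big),\qquad d=\lfloor2x\rfloor.
\]
It \emph{transfers} the leading binary digit of $x$ to the front of $y$. Up to scalings, it consists of two shears. First add $\lfloor2x\rfloor$ to $y$. The floor of the result is again $d$, so subtract this floor from $2x$. Each transfer thus costs $O(1)$ breakpoints.

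To encode, treat each $x_i$ in turn and choose another coordinate $y$. If $n=1$, let $y$ be a new coordinate equal to $0$. Transfer $b$ digits from $x_i$ to $y$, set $x_i$ to zero, and transfer $b$ digits back. This restores $y$ and truncates $x_i$ to $b$ digits. We obtain $x_u$, and $\num u$ is a linear function of $x_u$.

To decode, let the memorizer output $\bar v_m\cdots\bar v_2v_1$, where the bar denotes reversal. By Lemma~\ref{lem:strings}(a) below, this reordering adds $O(K^2)$ to its size. Place this string as a binary fraction in the first coordinate, and put zeros in coordinates $2,\dots,m$. Then transfer $\nu+1$ digits to each of the coordinates $m,m-1,\dots,2$ in this order. Coordinate $i$ now holds $2^{-\nu-1}\num{v_i}$.

The encoder and decoder use $O(K)$ transfers in total. This proves case (iii).

\subsection{Memorizing with a single number (proof of Lemma~\ref{lem:memorizer})}\label{sec:memorizer}
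We treat an integer as a queue of bits. Simulating string operations by piecewise linear maps goes back to \citet{moore90} and \citet{koiran94}. Part (b) of the next lemma is a form of bit extraction \citep{bartlett98} that needs no second register.

\begin{lemma}\label{lem:strings}
Consider input strings $z\in\{0,1\}^\ell$.
\begin{itemize}
\item[(a)] A map given by a Boolean circuit with $G$ gates and outputs in total is computed by a chain of size $O((\ell+G)^2)$.
\item[(b)] Let $z'$ consist of the bits of $z$ at $a$ fixed positions. For any $T:\{0,1\}^a\to\{0,1\}$, the map $z\mapsto T(z')\,z$ is computed by a chain of size $O(2^{a/2}+\ell^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{move} is a map $yv\mapsto A(y)\,v\,B(y)$, where $y$ is the prefix of a fixed length $k$, and $A,B$ are arbitrary maps into strings of fixed, possibly zero, lengths. Let $\lambda=2^{j}$, where $j$ is the length of $B(y)$. For each $y$, the move is an affine function of $\num{yv}$ with slope $\lambda$. The ranges of $\num{yv}$ for different $y$ lie in intervals at distance at least $1$ from each other. Enlarge these intervals by $1/4$ on each side and interpolate linearly between them. This shows that a move is computed by a single function with $O(2^k)$ pieces, however long $A(y)$ and $B(y)$ are.

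In a string of length $\ell$, a chain of size $O(\ell)$ can copy any given bit to the front. Rotate the string with moves $yv\mapsto vy$ until that bit comes first, and duplicate it. Then finish the rotation behind the copy with moves $dyv\mapsto dvy$, where $d,y$ are single bits. In the same way, a chain of size $O(\ell)$ can delete any given bit.

(a) For each gate, copy its inputs to the front and replace them by its output in one move. Finally, copy the outputs of the circuit to the front and delete all other bits. There are $O(\ell+G)$ operations, each of size $O(\ell+G)$.

(b) Split $z'=ij$, where $i$ has $\lceil a/2\rceil$ bits and $j$ has $\lfloor a/2\rfloor$ bits. Copy $i$ to the front, at size $O(\ell^2)$. In one move of size $O(2^{a/2})$, replace this copy by the word $W$ that lists $T(ij')$ for all $j'\in\{0,1\}^{\lfloor a/2\rfloor}$ in lexicographic order.

We now halve $W$ repeatedly, using the bits of $j$ from last to first. Suppose the current string is $Wz$, where $W$ has length $2^k$ with $k\ge1$. Copy the $k$-th bit $d$ of $j$ to the front, and apply the move
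\[
d\,y_0\,y_1\,v\mapsto d\,v\,y_d
\]
$2^{k-1}$ times. The result is $dzW'$, where $W'$ consists of the entries of $W$ whose index has $k$-th bit $d$. Delete $d$ and rotate $\ell$ times to obtain $W'z$. This round has size $O(2^k+\ell)$. After the last round the string is $T(ij)z$, and the total size is $O(2^{a/2}+\ell^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memorizer}]
We store differences between consecutive dyadic scales, as in \citet{kolmogorov59} and \citet{siegel23}. Consider first a single $f\in\F^s$. Put $r=\lceil s\rceil-1$ and $\varepsilon=2^{-\lceil sK\rceil}$.

Let $Q$ be a dyadic cube of side $2^{-j}$, where $0\le j\le K$, with local coordinates $\xi\in[0,1]^n$. Write the degree-$r$ Taylor polynomial of $f$ at the corner $\xi=0$ in these coordinates, and round its coefficients to multiples of $\varepsilon$. This gives a polynomial with coefficient vector $\varepsilon c_Q$, where $c_Q$ is an integer vector with entries $O(1/\varepsilon)$. It approximates $f$ on $Q$ within $O(2^{-sj})$.

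For $j\ge1$, let $Q'$ be the parent of $Q$. Restricting a polynomial from $Q'$ to $Q$ multiplies its coefficient vector by a matrix $R_Q$. This is one of $2^n$ fixed matrices with entries in $2^{-r}\mathbb Z$. The polynomials of $Q$ and $Q'$ differ by $O(2^{-sj})$ on $Q$. Since all norms on polynomials of degree at most $r$ are equivalent, the integer vector
\[
\Delta_Q=c_Q-\lfloor R_Qc_{Q'}\rfloor
\]
has entries $O(2^{s(K-j)})$. It can therefore be written with $O(K-j+1)$ bits.

Let $Q_j$ be the half-open dyadic cube of side $2^{-j}$ that contains $x_u$. It is determined by $nj$ fixed bits of $u$. Using Lemma~\ref{lem:strings}(b), prepend the bits of $\Delta_{Q_1},\dots,\Delta_{Q_K}$ to $u$, one at a time. The string always has length $O(K^2)$, so the total size is
\[
\sum_{j=1}^KO(K-j+1)\big(2^{nj/2}+K^4\big)=O(2^{nK/2}).
\]

The vector $c_{Q_0}$ does not depend on $u$. A Boolean circuit can now recover $c_{Q_1},\dots,c_{Q_K}$ and evaluate the polynomial of $Q_K$ at $x_u$. It rounds the value to a multiple of $\varepsilon$, clips it to $[-1,1-\varepsilon]$, and writes the result as $\varepsilon\num v-1$. These are $O(K)$ arithmetic operations on $O(K)$-bit numbers. By Lemma~\ref{lem:strings}(a), they add only a polynomial in $K$ to the size. As $|f|\le1$, the error is $O(2^{-sK})$.

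For several functions, perform all the lookups first and then apply one circuit.
\end{proof}

\section{Lower bounds on approximation error at minimum width}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. A \emph{projection} of $\R^w$ is a map
\[
\pi(z)=z-(a^\top z-b)_+\,v,\qquad\|a\|_2=1,\quad a^\top v=1.
\]
It fixes the half-space $\mathcal H=\{z:a^\top z\le b\}$ and moves every other point along $v$ onto $\partial\mathcal H$. \citet{kim24} build their encoder from such maps. Conversely, narrow $\relu$ networks consist of nothing else; a similar reparametrization is used by \citet{park21}.

\begin{lemma}\label{lem:normal}
Let $w\ge\max\{n,m\}$ and $N=wL$. On a compact set, every $f\in\mathcal N_{\relu}(w,L)$ is a uniform limit of maps
\[
B\circ\pi_N\circ\cdots\circ\pi_1\circ A,
\]
where the $\pi_k$ are projections of $\R^w$, the maps $A,B$ are affine, and $A$ is injective. If $w=n$, we may take $A$ to be the identity. If $w=m$, we may instead take $B$ to be the identity.
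\end{lemma}

\begin{proof}
Pad the network to $L$ hidden layers of $w$ neurons each, and perturb its matrices to have full rank. Coordinatewise $\relu$ is a composition of $w$ projections. The conjugate of a projection by an invertible affine map is again a projection. Hence all invertible affine maps in the network can be moved to either end.
\end{proof}

It suffices to prove the lower bounds for maps of this form, which we again call $f$. We write $a_k,b_k,v_k,\mathcal H_k$ for the data of $\pi_k$. We also use the inequality
\begin{equation}\label{eq:quad}
\int_I|t^2-\ell(t)|\,dt\ge|I|^3/16\qquad\text{for every interval $I$ and affine function $\ell$}.
\end{equation}
To see this, rescale to $I=[-1,1]$ and integrate against $\operatorname{sign}(t^2-1/4)$, which is orthogonal to affine functions.

\medskip
\textbf{Proof of (a): width $n\ge2$.} This is a quantitative $L^1$ version of the convexity argument of \citet{hanin17}, who used essentially the same target. Substitute $y=2x-(1,\dots,1)$ and restrict to the closed unit ball $\mathcal B$, so that the target is $\|y\|_2^2$. Take $A$ to be the identity, and let $f$ denote the first output. Define
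\[
\mathcal P_0=\mathcal B,\qquad\mathcal P_k=\mathcal P_{k-1}\cap\mathcal H_k,\qquad\mathcal S_k=\mathcal P_{k-1}\setminus\mathcal H_k.
\]
The sets $\mathcal S_k$ are convex and disjoint. Let $V_k$ be the volume of $\mathcal S_k$, and let $e_k$ be the $L^1$ error on it. Points of $\mathcal S_k$ are first moved by $\pi_k$, so $f$ is constant on each chord of $\mathcal S_k$ parallel to $v_k$. Applying \eqref{eq:quad} on these chords, and then Jensen's inequality, gives
\begin{equation}\label{eq:cubic}
e_k\ge cV_k^3.
\end{equation}
We claim that a better bound holds as long as no half-space cuts into $\frac12\mathcal B$:
\begin{equation}\label{eq:square}
e_k\ge cV_k^2\qquad\text{if }b_1,\dots,b_k\ge1/2.
\end{equation}

To prove this, assume $V_k>0$. Drop the index $k$ from $\mathcal S,V,a,b$, and put $v=v_k/\|v_k\|_2$. Let $\tau>0$ be the maximum of $a^\top y-b$ on $\mathcal P_{k-1}$, attained at $y_0$. The convex set $\mathcal P_{k-1}$ contains $y_0$ and $\frac12\mathcal B$. It therefore contains the ball $(1-\frac\tau2)y_0+\frac\tau4\mathcal B$. Since $b+\tau\le1$, we have $a^\top y\ge b+\tau/4$ on this ball, so the ball lies in $\mathcal S$. In particular, $\mathcal S$ contains a segment $[z-hv,z+hv]$ with $h=\tau/4$.

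The set $\mathcal S'=(\mathcal S+z)/2\subset\mathcal S$ has volume $2^{-n}V$. For $y\in\mathcal S'$, both points $y\pm hv/2$ lie in $\mathcal S$ by convexity. The network takes the same value at these two points, whereas the values of the target differ by $2h\,v^\top y$. Integrating over $\mathcal S'$ gives
\begin{equation}\label{eq:pairs}
e_k\ge h\int_{\mathcal S'}|v^\top y|\,dy.
\end{equation}

Next we show that, for every $\eta>0$,
\begin{equation}\label{eq:slab}
\operatorname{vol}\{y\in\mathcal S:|v^\top y|\le\eta\}\le2^{n+2}\tau\eta.
\end{equation}
Write $v=\beta a+v'$ with $v'\perp a$. Slice $\mathcal S$ by the hyperplanes $a^\top y=t$, where $t\in(b,b+\tau]$ and hence $t\ge1/2$. If $\|v'\|_2\ge1/4$, each slice of the set in \eqref{eq:slab} has $(n-1)$-volume at most $2^{n-2}\cdot8\eta$. Otherwise $|\beta|>3/4$, so $|v^\top y|\ge3/8-1/4=1/8$ on $\mathcal S$. The slice is then empty unless $\eta\ge1/8$, in which case its volume is at most $2^{n-1}\le2^{n+2}\eta$. This proves \eqref{eq:slab}.

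Take $\eta=2^{-2n-3}V/\tau$. By \eqref{eq:slab}, we have $|v^\top y|>\eta$ on at least half of $\mathcal S'$. Now \eqref{eq:pairs} gives $e_k\ge h\eta\,2^{-n-1}V=cV^2$, which is \eqref{eq:square}.

If all $b_k\ge1/2$, then $f$ is affine on $\frac12\mathcal B$, and its error is at least $c$ by \eqref{eq:quad}. Otherwise, let $j$ be the first index with $b_j<1/2$. The sets $\mathcal S_1,\dots,\mathcal S_j$ cover the cap $\{y\in\mathcal B:a_j^\top y>1/2\}$, whose volume $V_*>0$ depends only on $n$. If $V_j\ge V_*/2$, then \eqref{eq:cubic} gives error at least $c$. If not, \eqref{eq:square} and the Cauchy--Schwarz inequality give
\[
\sum_{k<j}e_k\ge c\sum_{k<j}V_k^2\ge\frac{cV_*^2}{4N}.
\]
This proves (a).

\medskip
\textbf{Proof of (b): width $m>n$.} Choose a $C^\infty$ curve $\Gamma:[0,1]\to\R^m$ with the following property. For each of the $2m$ signed coordinate vectors $u$, it runs from $u$ to $2u$ at constant speed on some interval of length $1/(4m)$. Put $f^*(x)=\Gamma(x_1)$.

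Take $B$ to be the identity. Since $n<m$, the image of $A$ lies in a hyperplane. Write this hyperplane as $\partial\mathcal H_0$, where $\mathcal H_0=\{z:a_0^\top z\le b_0\}$, $\|a_0\|_2=1$ and $b_0\le0$. By considering the last projection that moves a point, we see that the image of $f$ lies in
\[
\bigcup_{k=0}^N\Big(\partial\mathcal H_k\cap\bigcap_{i>k}\mathcal H_i\Big).
\]
Put $\rho=1/(2\sqrt m)$, and let $j\ge0$ be the largest index with $b_j<\rho$. Then the image of $f$ lies in $\mathcal H_j\cup\bigcup_{k>j}\partial\mathcal H_k$.

Choose a signed coordinate vector $u$ with $a_j^\top u\ge2\rho$. For $t\in[1,2]$, the point $tu$ is at distance at least $\rho$ from $\mathcal H_j$. Put $\eta=\rho/(16N)$ and fix $k>j$. Suppose that $|t\,a_k^\top u-b_k|\le\eta$ for some $t\in[1,2]$. Then $a_k^\top u\ge\rho/4$, because $b_k\ge\rho$. So the set of such $t$ has length at most $8\eta/\rho=1/(2N)$.

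Hence, for at least half of the values $t\in[1,2]$, the point $tu$ is at distance more than $\eta$ from the entire image of $f$. It follows that $\int\|f(x)-f^*(x)\|_2\,dx\ge\eta/(8m)$. This proves (b).

\medskip
\textbf{Proof of (c): width $2$ and $n=m=1$.} Substitute $y=2x-1$, so that the target is $y^2$. The function $f$ may have very many breakpoints, but we show that it takes few values at them.

By perturbing the $b_k$, we may assume that the lines $A(\R),\partial\mathcal H_1,\dots,\partial\mathcal H_N$ are distinct. Put $z_k=\pi_k\circ\cdots\circ\pi_1\circ A$, with $z_0=A$. The image of $z_{k-1}$ lies in the first $k$ of these lines, so it meets $\partial\mathcal H_k$ in at most $k$ points. If $z_{k-1}(y)\notin\partial\mathcal H_k$ for every $k$, then $f$ is affine near $y$. Also, $z_{k-1}(y)$ determines $f(y)$. Therefore the values of $f$ at its breakpoints form a set $Y$ with $|Y|\le N(N+1)/2$.

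The points with $y^2\in Y$ divide $(1/2,1)$ into at most $|Y|+1$ open intervals. Let $I$ be one of them, and let $I'$ be its closed middle third. Since $y^2$ has slope at least $1$ on $I$, the distance from $y^2$ to $Y$ is at least $|I|/3$ for all $y\in I'$. We claim that
\[
\int_{I'}|f(y)-y^2|\,dy\ge c|I|^3.
\]
If $f$ is affine on $I'$, this is \eqref{eq:quad}. Otherwise, the breakpoints of $f$ cut $I'$ into finitely many intervals $J$, each having a breakpoint as an endpoint. On $J$, the error is a quadratic polynomial whose absolute value at that endpoint is at least $|I|/3$. By equivalence of norms on quadratic polynomials, its $L^1$ norm on $J$ is at least $c|J||I|$. Summing over $J$ proves the claim, since $|I|\le1$.

Finally, summing over $I$ and using Jensen's inequality gives error at least $c(|Y|+1)^{-2}\ge cN^{-4}$. This completes the proof of Theorem~\ref{thm:lower}.

\section{Conclusion}\label{sec:conclusion}
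We determined how the $L^p$ error of $\relu$ networks on H\"older balls decays with depth, at every fixed width at which these networks are universal. The minimum width $\max\{d_x,d_y,2\}$ attains the optimal rate exactly when $s\le d_x/2$, or $s\le2$ in the scalar case. One more neuron, or a $\relu$-like activation function, gives the rate $L^{-2s/d_x}$ for all $s$.

Three questions remain open here. Our networks use very large weights, and we do not know the rates under a bound on the weights. For smooth activation functions we proved only upper bounds. Finally, our conditions (C1)--(C3) do not cover all squashable functions; the rate of $\tanh$ networks at minimum width is a natural next case.

\appendix

\section{Activation functions and conditions (C1)--(C3)}\label{app:activation}
All parameters below are fixed, and $\alpha>0$.

Leaky-$\relu$, ELU and CELU equal $x$ for $x>0$. For $x\le0$ they equal $\alpha x$ (with $\alpha<1$), $\alpha(e^x-1)$ and $\alpha(e^{x/\alpha}-1)$, respectively. SELU is a positive multiple of ELU. At the origin, Leaky-$\relu$ satisfies (C1) and CELU satisfies (C2). ELU and SELU satisfy (C1) if $\alpha\ne1$, and (C2) if $\alpha=1$.

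The remaining four functions satisfy (C3), as the following asymptotics show. Here $\Phi$ is the standard normal distribution function.
\begin{center}
\begin{tabular}{l|l|l|l}
&$\sigma(x)$&$\sigma(x)-x$ as $x\to\infty$&$\kappa_T$\\\hline
Softplus&$\alpha^{-1}\log(1+e^{\alpha x})$&$\sim\alpha^{-1}e^{-\alpha x}$&$\alpha$\\
SiLU&$x/(1+e^{-x})$&$\sim-xe^{-x}$&$1$\\
Mish&$x\tanh(\log(1+e^x))$&$\sim-2xe^{-2x}$&$2$\\
GELU&$x\Phi(x)$&$\sim-e^{-x^2/2}/\sqrt{2\pi}$&$T$
\end{tabular}
\end{center}

\section{Proof of upper bound in Theorem~\ref{thm:relu}: remaining steps}
\subsection{Proof of Lemma~\ref{lem:ops}}\label{app:ops}
(a) On the compact set, write $g(x)=g_0+\sum_{j=0}^ka_j(x-b_j)_+$ with $b_0<\dots<b_k$, where $b_0$ lies to the left of the range of $x$. In layer $j+1$, one neuron holds $(x-b_j)_+$ and the other carries $y+\sum_{i<j}a_i(x-b_i)_+$. The next layer can be computed from these two values, because
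\[
(x-b_{j+1})_+=\big((x-b_j)_+-(b_{j+1}-b_j)\big)_+.
\]

(b) We have $q_{1,\delta}=0$. Since $q_{j,\delta}$ is $1/\delta$-Lipschitz and equals $j-1$ on $[j-\delta,\infty)$,
\[
q_{j+1,\delta}(x)=\min\big\{j,\ \max\{q_{j,\delta}(x),\ j+(x-j)/\delta\}\big\}.
\]
For affine $\ell$, we have $\max\{y,\ell(x)\}=\ell(x)+(y-\ell(x))_+$, and a similar formula holds for the minimum. So each maximum or minimum takes one layer of width $2$, in which one neuron carries $x$.

(c) Apply (b) to $z/M$. After an affine map we have the pair $(z',Mi)$, where $i=\lfloor z/M\rfloor$ and $z'=z-Mi\in[0,M)$. Then (a) gives
\[
Mi+(1-\theta)\lfloor z'\rfloor+\theta z'=\lfloor z\rfloor+\theta(z-\lfloor z\rfloor).\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:upper}(ii) for $1<s\le2$}\label{app:scalar}
We first show how stored bits can act on a small real number $\tau$ that is carried with them.

\begin{lemma}\label{lem:payload}
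Let $\ell\ge1$. Each map below is given by one chain of size $O(\ell)$, valid for all $v\in\{0,1\}^\ell$, $d\in\{0,1\}$ and $|\tau|\le1/8$.
\begin{itemize}
\item[(a)] $\num v+\tau\mapsto\eta\num v+\tau$, for any fixed $\eta$ with $0<|\eta|\le2^{-\ell-3}$.
\item[(b)] $\num{dv}+\tau\mapsto\num v+\Lambda\mu^d\tau$, for any fixed $\mu$ with $0<|\mu|\le1$, where $\Lambda=2^{\ell+3}/|\mu|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $k=\ell-1,\dots,0$, apply the function that equals $z$ for $z\le2^k-3/4$, equals $z-(1-\eta)2^k$ for $z\ge2^k-1/4$, and is linear in between. Before this step, the value is an integer in $[0,2^{k+1})$ plus a remainder of absolute value at most $1/8+|\eta|2^\ell\le1/4$. The step removes the bit of weight $2^k$ from the integer, and adds $\eta2^k$ times that bit to the remainder. This proves (a). Note that all intermediate values lie in $J=[-1/4,2^\ell-3/4]$.

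(b) Put $\eta_d=1/(\Lambda\mu^d)$, so that $0<|\eta_d|\le2^{-\ell-3}$. The input lies in $J+d2^\ell$, and these two intervals are disjoint. At each step, act on $J+d2^\ell$ by the translated copy of the corresponding step of (a) for $\eta_d$, and interpolate linearly between the two intervals. Each step has $O(1)$ pieces, and the result is $d2^\ell+\eta_d\num v+\tau$. One more factor, equal to $(z-d2^\ell)/\eta_d$ on $J+d2^\ell$, finishes the proof.
\end{proof}

Let $h=2^{-K}$ and $\nu=\lceil sK\rceil$, and now take $b=K$. Write $x=x_u+ht$ with $t\in[0,1)$. By Lemma~\ref{lem:ops}(c), a network of width $2$ and depth $O(2^{K/2})$ maps $x$ to $\num u+\theta t$. The number $\theta>0$ will be chosen last.

Apply Lemma~\ref{lem:memorizer} to $f^*\in\F^s$ and $(f^*)'\in\F^{s-1}$. It gives the bits of two numbers, $a=2^{-\nu}\num v-1$ and $\beta\in[-1,1]$, with
\[
a-f^*(x_u)=O(h^s),\qquad\beta-(f^*)'(x_u)=O(h^{s-1}).
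\]
Logarithms can be computed to $O(K)$ bits by circuits of size polynomial in $K$. So such a circuit finds the sign of $\beta$ and an integer $j\in[0,2^{2K})$ with
\[
\big|hj+\log_2\max\{|\beta|,h\}\big|\le h.
\]
With this sign, $\tilde\beta=\pm2^{-hj}$ satisfies $|\tilde\beta-\beta|\le2h$. Let $d_0$ be the sign bit, and let $d_1,\dots,d_{2K}$ be the bits of $j$, least significant first. Then
\[
\tilde\beta=\prod_{i=0}^{2K}\mu_i^{d_i},\qquad\text{where }\mu_0=-1\text{ and }\mu_i=2^{-h2^{i-1}}\text{ for }i\ge1.
\]

By Lemma~\ref{lem:strings}(a), a chain of size $O(2^{K/2})$ computes $u\mapsto d_0\cdots d_{2K}v$. For small $\theta$, by \eqref{eq:compute}, it maps $\num u+\theta t$ to $\num{d_0\cdots d_{2K}v}+\lambda\theta t$. Now apply Lemma~\ref{lem:payload}(b) with $\mu_0,\dots,\mu_{2K}$ in turn. This adds $O(K^2)$ to the size and gives
\[
\num v+\Lambda'\theta\tilde\beta t,
\]
where $\Lambda'>0$ does not depend on $u,t$ or $\theta$. Finally, apply Lemma~\ref{lem:payload}(a) with $\eta=2^{-\nu}\Lambda'\theta/h$, followed by $z\mapsto2^{-\nu}z/\eta-1$.

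We used finitely many smallness conditions on the carried remainder and on $\eta$. All of them hold, uniformly in $u$ and $t$, once $\theta$ is small enough. The output is
\[
a+\tilde\beta ht=f^*(x_u)+(f^*)'(x_u)(x-x_u)+O(h^s+h^2)=f^*(x)+O(h^s),
\]
by Taylor's theorem and $s\le2$. The whole network has width $2$ and depth $O(2^{K/2})$. \qed

\section{Proof of Lemma~\ref{lem:shear}}\label{app:shear}
For a continuous $g:\R\to\R$, let $S_g(x,y)=(x,y+g(x))$. A piecewise linear function with $k$ breakpoints is an affine function plus $k$ terms $a(x-b)_+$. Its shear is therefore a composition of an affine map and $k$ affine conjugates of $S_{\relu}$. For $\sigma=\relu$, one layer of three neurons represents $S_{\relu}$ on any compact set, and $w-2$ further neurons carry the other coordinates. This proves the $\relu$ case.

Now let $\sigma$ satisfy one of (C1)--(C3). In each case we will see that the identity is a locally uniform limit of one-neuron networks, so one neuron can again carry a coordinate. Let $D(g)$ be the least $D$ such that $S_g$ is a locally uniform limit of $\sigma$ networks of width $2$ and depth at most $D$. It remains to show that $D(\relu)<\infty$.

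The following properties are immediate from the definition:
\begin{itemize}
\item $D(g)=0$ for affine $g$, and $D(g_1+g_2)\le D(g_1)+D(g_2)$;
\item $D$ does not increase when $g$ is composed with affine functions on either side;
\item an upper bound on $D$ passes to locally uniform limits.
\end{itemize}
In particular, it suffices to bound $D$ for any one piecewise linear function with exactly one breakpoint.

\medskip
\textbf{Condition (C1).} The use of Leaky-$\relu$ to build invertible maps of this kind goes back to \citet{duan22} and \citet{hwang23}. Let $\ell(x)=x$ for $x\ge0$ and $\ell(x)=\alpha x$ for $x<0$. Here $\alpha\in(0,\infty)\setminus\{1\}$ is the left derivative divided by the right derivative. Rescaling $\sigma$ around the given point shows that $\ell$ is a limit of one-neuron networks. So are the identity, which is the limit of $\ell(x+j)-j$, and the inverse $\ell^{-1}(x)=-\ell(-x)/\alpha$. The composition
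\[
(x,y)\mapsto(\ell(x),y)\mapsto(\ell(x),y+\ell(x))\mapsto(x,y+\ell(x))
\]
shows that $D(\ell)\le2$.

\medskip
\textbf{Tangents.} Call a continuous function $\psi$ a \emph{tangent} of $\sigma$ if there are one-neuron networks $\varphi_j$ and numbers $0\ne\varepsilon_j\to0$ such that
\[
(\varphi_j(z)-z)/\varepsilon_j\to\psi(z)\quad\text{locally uniformly}.
\]
In that case $\varphi_j$ tends to the identity, and we claim that
\begin{equation}\label{eq:tangent}
D(\psi\circ g)\le2D(g)+1\qquad\text{for every continuous }g.
\end{equation}
Keeping $x$ fixed, multiply $y$ by $\varepsilon_j$, add $g(x)$, apply $\varphi_j$, subtract $g(x)$, and divide by $\varepsilon_j$. With $z=g(x)+\varepsilon_jy$, the second coordinate becomes
\[
y+\frac{\varphi_j(z)-z}{\varepsilon_j},
\]
which tends to $y+\psi(g(x))$ locally uniformly. This proves \eqref{eq:tangent}. The argument combines the local rescaling of \citet{kidger20} with the compute--uncompute idea of \citet{bennett73}.

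\medskip
\textbf{Condition (C2).} The networks $(\sigma(z+\varepsilon x)-\sigma(z))/(a\varepsilon)$, with $\varepsilon\downarrow0$, give the tangent $\psi(x)=b_\pm x^2/a$ for $\pm x\ge0$. By \eqref{eq:tangent}, $D(\psi)\le1$. Difference quotients then give $D(\psi')\le2$. Since $b_+\ne b_-$, the function $\psi'$ is piecewise linear with exactly one breakpoint.

\medskip
\textbf{Condition (C3).} We have
\[
\kappa_T\big(\sigma(T+x/\kappa_T)-T\big)=x+\kappa_TR(T)\big(e^{-x}+o(1)\big)
\]
locally uniformly, so $e^{-x}$ is a tangent. By \eqref{eq:tangent}, $D(e^{-x}-tx)\le1$ for every $t$. A second application gives $D(\exp(tx-e^{-x}))\le3$. Taking the difference quotient in $t$ at $t=0$, we obtain $D(\chi)\le6$ for $\chi(x)=x\exp(-e^{-x})$. The difference $\chi-\relu$ is bounded on $\R$, so $\chi(\lambda x)/\lambda\to\relu(x)$ uniformly as $\lambda\to\infty$. Hence $D(\relu)\le6$. \qed

\section{Proof of the general lower bound in Theorems~\ref{thm:relu} and~\ref{thm:like}}\label{app:vc}
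Let $\sigma$ be $\relu$ or Leaky-$\relu$, and fix $w\ge w_0$. We show that $E_\sigma(w,L)\ge cL^{-2s/n}$ by the VC-dimension method of \citet{siegel23}. It suffices to treat $p=1$ and the first output. After padding, all networks on the cube share one architecture with $O(L)$ parameters and $O(L)$ units.

We use the following theorem of \citet{bartlett19}. For an architecture with $W$ parameters, $U$ units and a fixed piecewise linear activation function, the class of functions $\mathbf 1_{f>0}$ has VC-dimension $O(WU)$. In our case the VC-dimension is thus at most $C_0L^2$.

Put $M=\lceil(10C_0L^2)^{1/n}\rceil$, $h=1/M$ and $N=M^n$. Let $x_1,\dots,x_N$ be the lower corners of the grid cubes of side $h$. Fix a smooth function $\psi$ that is supported in $(0,1)^n$ and equals $1$ on $[1/4,3/4]^n$. For a small constant $c_0>0$ and every $\tau\in\{-1,1\}^N$, the function
\[
f_\tau(x)=c_0h^s\sum_{j=1}^N\tau_j\,\psi\big((x-x_j)/h\big)
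\]
belongs to $\F^s$.

Suppose that every $f_\tau$ is within $L^1$ distance $2^{-n}c_0h^s/10$ of some network $f$. By averaging over $\xi\in[1/4,3/4]^n$, there is a $\xi$ for which $\tau_jf(x_j+h\xi)>0$ fails for at most $N/10$ indices $j$. The translate $f(\cdot+h\xi)$ is a network with the same architecture. Hence the sign patterns of networks on $x_1,\dots,x_N$ come within Hamming distance $N/10$ of every $\tau$.

Since $\sum_{i\le N/10}\binom Ni<2^{N/2}$, there must be more than $2^{N/2}$ such patterns. But the VC-dimension is at most $N/10$, so the Sauer--Shelah lemma allows fewer than $2^{N/2}$. This contradiction shows that $E_\sigma(w,L)\ge ch^s\ge cL^{-2s/n}$. \qed

\end{document}
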